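# A Short Proof of a Corrected Convergence Theorem for Privacy-Preserving Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Le *et al*. state that Ada-PPFL, a clipped and noised form of federated averaging, converges at rate $O(1/T)$ on smooth, strongly convex costs with bounded gradient moments. This theorem is false as printed, so it cannot be proved at full strength: two quadratic clients can keep the error at least $1/8$ forever. We give a short proof of a corrected theorem, under the same assumptions and for every clipping threshold. The corrected bound has a rescaled noise term and one extra term that measures uneven clipping. The extra term vanishes when all clients share a deterministic clipping factor, as the original proof tacitly supposes. The printed bound then follows, apart from the noise rescaling. The companion non-smooth and privacy theorems also fail as printed. We prove a version of the first for a common constant clipping factor, and of the second for upload schedules that do not inspect private data.**

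***Index Terms*—Federated learning, convergence analysis, gradient clipping, differential privacy.**

## I. Introduction

Federated learning (FL) trains one model on data held by many clients [2]. To hide these data from the server, a client can clip its update and add Gaussian noise, which gives differential privacy (DP). The Ada-PPFL scheme of Le *et al*. [1] follows this design. Its main convergence result, [1, Thm. 2], asserts an $O(1/T)$ error after $T$ rounds on smooth, strongly convex costs.

The published proof has three drawbacks. 1) It rests on three lemmas imported from [3], which track a virtual average of the local models. 2) It replaces the clients' clipping factors by a single number and moves that number outside expectations. 3) Its noise term omits the dimension and a factor of the step size. The last two are errors in the statement as well as in the proof. A short and correct analysis therefore faces two challenges.

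1) *The first challenge is to remove the auxiliary lemmas without worsening the constants.* We compare each local model directly with the optimum and average only at the end of the round. For two or more local steps, this needs only convexity, the triangle inequality and $1+3+\dots+(2K-1)=K^2$. A round with one local step is ordinary stochastic gradient descent.

2) *The second challenge is to account for clipping.* A common clipping factor forms a convex combination of the old and new models, so the same averaging step absorbs it. The rest of the clipping error enters through one more triangle inequality.

TABLE I. INGREDIENTS OF THE $O(1/T)$ PROOFS

| Ingredient | [1], [3] | [5] | This paper |
|---|---|---|---|
| Virtual average at every local step | yes | yes | no |
| Bound on disagreement between clients | yes | yes | no |
| Heterogeneity constant $\Gamma$ | yes | no | no |
| Smoothness in the recursion | yes | yes | only for one local step |

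Our contributions are as follows.

- We prove a corrected form of [1, Thm. 2] under its own assumptions, with a clipping term and a rescaled noise term. No earlier lemma is invoked.
- We show by examples that neither correction can be omitted.
- We refute [1, Thms. 3 and 4] as printed. We prove a non-smooth bound for a common constant clipping factor, and a privacy bound for schedules that do not inspect private data.

Section II reviews earlier work, and Sections III and IV fix the setting. Section V states the results, Section VI gives the counterexamples, and Section VII concludes. The convergence proofs are in the Appendix.

## II. Related Work

*Federated averaging:* The virtual-average method is used by Stich [4], Li *et al*. [3] and Qu *et al*. [5]. Without clipping, the bound in [5] improves linearly with the number of clients, which ours does not. Mishchenko *et al*. [7] avoid virtual averages for a reshuffling variant by working in a product space. Rahimi and Kalogerias [8] sum one-step inequalities client by client for projected convex problems.

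*Subgradient methods:* Our Lemma 1 is the cycle inequality of Nedić and Bertsekas [6, Lemma 2.1], applied to the stochastic steps of one client and then averaged. That inequality is their idea. Our observation is that it already yields the constants of [1]. The induction for step sizes of order $1/T$ is classical and appears in [3]. The non-smooth proof uses the suffix averages of Shamir and Zhang [12], in the form given by Orabona [13].

*Clipping and privacy:* Clipping is known to bias the limit of gradient methods [9], [10], [11], and the bound in [10] contains bias terms. Our first example adapts this known effect to the hypotheses of [1]. Balle and Wang [14] showed that the classical Gaussian calibration fails for large $\varepsilon$. Our privacy bound is the standard one of Bun and Steinke [15].

## III. Preliminaries

*Federated learning:* There are $M$ clients with costs $F_i:\mathbb R^d\to\mathbb R$ and weights $p_i=1/M$. The global cost $F=\sum_i p_iF_i$ attains its minimum $F^*$ at $\omega^*$. For a random vector $X$, write $\|X\|_{\mathbb E}=(\mathbb E\|X\|^2)^{1/2}$. This is a norm. As in [1], put $\Delta_1=\|\omega_0-\omega^*\|_{\mathbb E}^2$, where $\omega_0$ is the initial model.

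*Differential privacy:* A mechanism $\mathcal M$ is client-level $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal M(D)\in O]\le e^\varepsilon\Pr[\mathcal M(D')\in O]+\delta$$
for every event $O$ and all inputs $D,D'$ that differ only in one client's samples.

## IV. Problem Formulation

*System model:* We use the update for which [1, Thms. 2 and 3] are stated. A fixed set of benign clients is aggregated, and no upload is replaced by an older one. In round $T$, client $i$ starts from $w_0^i=\omega_{T-1}$ and takes $K$ steps ($K=Eb$ in [1]):
$$w_{k+1}^i=w_k^i-\eta_Tg_k^i,\qquad 0\le k<K.$$
Given the past, the mean of $g_k^i$ is a (sub)gradient of $F_i$ at $w_k^i$, and clients sample independently. With $\hat g_T^i=\sum_{k<K}g_k^i$, the new model is
$$\omega_T=\omega_{T-1}-\eta_T\sum_ip_i\frac{\hat g_T^i}{\alpha_T^i}+n_T. \tag{1}$$
The noise $n_T$ is centered, independent of all earlier variables, and satisfies $\|n_T\|_{\mathbb E}\le\nu\eta_T$.

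In Ada-PPFL, $\alpha_T^i=\max(1,\|\hat g_T^i\|/C)$. Each client adds Gaussian noise with standard deviation $2zC\eta_T$ per coordinate, so
$$\nu^2=4z^2C^2d/M.$$
Our convergence theorems allow any random factors $\alpha_T^i\ge1$.

*Assumptions:* These are Assumptions 1–6 of [1]. They are required for all clients, steps and rounds.

1. $F_i(v)\le F_i(w)+\langle\nabla F_i(w),v-w\rangle+\frac L2\|v-w\|^2$ for all $v,w$.
2. $F_i(v)\ge F_i(w)+\langle\nabla F_i(w),v-w\rangle+\frac\mu2\|v-w\|^2$ for all $v,w$, with $\mu>0$.
3. $\|g_k^i-\nabla F_i(w_k^i)\|_{\mathbb E}\le\sigma_i$.
4. $\|g_k^i\|_{\mathbb E}\le G$.
5. $F_i$ is convex.
6. $\|g_k^i\|\le L'$.

*Goal:* Under Assumptions 1–4, with $\eta_T=\beta/(T+\gamma)\le1/(4L)$, [1, Thm. 2] asserts
$$\mathbb EF(\omega_T)-F^*\le\frac{L}{2(\gamma+T)}\max\left\{\frac{KJ\beta^2+4z^2C^2}{\beta\mu/\alpha^2-1},\ (\gamma+1)\Delta_1\right\}, \tag{2}$$
where
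$$J=\sum_ip_i^2\sigma_i^2+6L\Gamma+2(K-1)^2G^2,\qquad \Gamma=F^*-\sum_ip_i\min F_i\ge0.$$
The printed formula has a clipping factor $\alpha_T$ in place of $\alpha$. The induction in [1] uses one constant for all rounds and needs a positive denominator. We therefore read $\alpha$ as a bound on these factors, with $\beta\mu>\alpha^2$. Our goal is to prove (2) with as few changes as possible.

## V. Theoretical Analysis

### A. Convergence Analysis

Choose any deterministic numbers $\alpha_T\in[1,\alpha]$ and define the *clipping residual*
$$e_T=\sum_ip_i\Big(\frac1{\alpha_T^i}-\frac1{\alpha_T}\Big)\hat g_T^i .$$
Put $H=K^2G^2$ if $K\ge2$, and $H=\sum_ip_i^2\sigma_i^2$ if $K=1$.

**Theorem 1:** *Let Assumptions 1–4 hold, and let $\eta_T=\beta/(T+\gamma)$ with $\beta,\gamma>0$. Let $m$ satisfy $1/\beta<m\le K\mu/\alpha$ and $\eta_1\max(m,L)\le1$. Then, for all $T\ge0$,*
$$\mathbb EF(\omega_T)-F^*\le\frac L2\left(\sqrt{\frac{v}{\gamma+T+1}}+R_T\right)^2,\qquad v=\max\left\{\frac{\beta^2(H+\nu^2)}{\beta m-1},\ (\gamma+1)\Delta_1\right\},$$
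*where $R_0=0$ and $R_T=(1-m\eta_T/2)R_{T-1}+\eta_T\|e_T\|_{\mathbb E}$.*

**Theorem 2:** *Let Assumptions 5 and 6 hold, and let $\eta_T=1/\sqrt T$. Suppose that $\alpha_T=\alpha$ and $e_T=0$ in every round. Then, for all $T\ge1$,*
$$\mathbb EF(\omega_T)-F^*\le\frac{\alpha\Delta_1+(K^2L'^2+\alpha\nu^2)(3+2\ln T)}{2K\sqrt{T+1}}.$$

Both theorems are proved in the Appendix.

*1) Results for smooth and strongly convex costs:* The first identity in [1, App. D] writes the update with a single factor, which is then treated as a constant. This is the case $e_T=0$.

**Corollary 1:** *Let Assumptions 1–4 hold, with $\eta_T=\beta/(T+\gamma)\le1/(4L)$, $\gamma>0$ and $\beta\mu>\alpha^2$. If $e_t=0$ for $t\le T$, then (2) holds with $4z^2C^2$ replaced by $\beta^2\nu^2$. If also $\beta^2d\le M$ and $\nu^2=4z^2C^2d/M$, then (2) holds as printed.*

*Proof:* Take $m=\mu/\alpha^2\le L$ in Theorem 1. Here $R_T=0$, so it suffices to check $H\le KJ$. For $K=1$ this follows from $\Gamma\ge0$. For $K\ge2$ it follows from $K\le2(K-1)^2$. ∎

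A zero residual is an idealization, because unbounded noise can activate clipping at any finite threshold. Theorem 1 does not require it. For Ada-PPFL with the choice $\alpha_T=1$, the residual satisfies $\|e_T\|\le\sum_ip_i(\|\hat g_T^i\|-C)_+$. Induction on $T$ gives two useful estimates.

- In all cases, $R_T\le\frac2m\max_{t\le T}\|e_t\|_{\mathbb E}$.
- If $\|e_T\|_{\mathbb E}\le B/\sqrt{\gamma+T}$ for all $T$, then $R_T\le\frac{2\beta B}{(\beta m-1)\sqrt{\gamma+T+1}}$, so the rate is still $O(1/T)$. The induction step is $1-\frac1{2\tau}\le\sqrt{\tau/(\tau+1)}$ with $\tau=\gamma+T$.

*2) Results for non-smooth and convex costs:* Theorem 2 applies to Ada-PPFL with $\alpha=1$ whenever $C\ge KL'$. For $T\ge2$, the bound asserted in [1, Thm. 3] is
$$\frac{\Delta_1+\big(\sqrt K(K+4)L'^2+\psi\big)(1+\ln(T-1))}{\sqrt{T-1}}, \tag{3}$$
where $\psi=(L'-C)^2(1+4z^2)+4z^2C^2$. We have $3+2\ln T\le5(1+\ln(T-1))$ and $5K/2\le\sqrt K(K+4)$. Under its hypotheses, Theorem 2 therefore gives (3) whenever $\alpha\le2K$ and $5\alpha\nu^2\le2K\psi$.

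### B. Security Analysis

The privacy statement [1, Thm. 4] is independent of the convergence results. We record a standard substitute [15]. It does not cover the replacement test of [1], which reads the weights before noise is added.

**Theorem 3:** *Suppose that each client makes at most $T'\ge1$ fresh uploads, clipped and noised as in Section IV with $z>0$. In other rounds it is silent or repeats an upload. Suppose that this choice depends only on the server's earlier view and on data-independent coins. Then, for $0<\delta<1$, the server's view is client-level $(\varepsilon',\delta)$-DP, where*
$$\varepsilon'=\rho+2\sqrt{\rho\ln(1/\delta)},\qquad \rho=T'/(2z^2).$$

*Proof:* Fix all randomness except the Gaussian noise of the client concerned. Given the past, a fresh upload in round $t$ is Gaussian under both inputs, and the two means differ by at most $2\eta_tC$. Under the first input, its log-likelihood ratio is therefore $\mathcal N(s_t^2/2,s_t^2)$ with $s_t\le1/z$. Other rounds have $s_t=0$.

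Let $\Lambda$ be the sum of these ratios. Successive conditioning shows that $\exp\big(\lambda\Lambda-\lambda(\lambda+1)\sum_ts_t^2/2\big)$ has mean $1$. Hence $\mathbb Ee^{\lambda\Lambda}\le e^{\lambda(\lambda+1)\rho}$ for $\lambda>0$. Markov's inequality with $\lambda=\sqrt{\ln(1/\delta)/\rho}$ gives $\Pr[\Lambda>\varepsilon']\le\delta$. Outside this event the likelihood ratio is at most $e^{\varepsilon'}$, which gives the DP inequality. Averaging over the fixed randomness preserves it. ∎

## VI. Counterexamples

All examples use the clipping rule and noise of Ada-PPFL, with exact gradients.

### A. The Clipping Term Cannot Be Omitted

Let $K\ge1$ and $z\ge0$ be arbitrary. Take $d=C=1$, $M=2$, $\omega_0=0$ and
$$F_1(w)=\tfrac12(w+1)^2,\qquad F_2(w)=\tfrac12(w-3)^2.$$
Then $L=\mu=1$ and $F(w)-F^*=\frac12(w-1)^2$. Put $\beta=32K^2$ and $\gamma=4(1+\nu^2)\beta^2$, so that $\eta_T\le1/4$.

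From a starting point $x$, the accumulated gradients are $\kappa(x+1)$ and $\kappa(x-3)$, where $\kappa=\sum_{k<K}(1-\eta_T)^k\in[1,K]$. Let $\phi(x)$ be their average after clipping to $[-1,1]$. This function is nondecreasing, with $\phi(0)=0$ and $|\phi|\le1$. Thus $x\phi(x)\ge0$, and (1) gives
$$\mathbb E\omega_T^2\le\mathbb E\omega_{T-1}^2+(1+\nu^2)\eta_T^2.$$
Summing yields $\mathbb E\omega_T^2\le(1+\nu^2)\beta^2/\gamma=1/4$. Assumptions 1–4 therefore hold with $\sigma_i=0$ and $G=4$, and yet
$$\mathbb EF(\omega_T)-F^*=\tfrac12\|\omega_T-1\|_{\mathbb E}^2\ge\tfrac18\qquad\text{for all }T.$$

The right side of (2) tends to zero uniformly for $\alpha\in[1,4K]$. This range contains every $\|\alpha_T^i\|_{\mathbb E}$, and for $z=0$ the factors are deterministic. So (2) fails whether $\alpha$ is read as a single client's factor, their average, or their maximum.

For $z=0$, $K=1$ and $\alpha_T=m=1$, we have $\omega_T=0$, $e_T=1$ and $R_T\le2$. The true distance to the optimum is $1$, so the term $R_T$ cannot be reduced in general by more than a factor of two.

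### B. The Noise Term Must Be Rescaled

Take $M=K=1$, $F(w)=\frac12\|w\|^2$, $\omega_0=0$, $z>0$, $\beta>1$ and $\gamma+1=4\beta$. Then $J=\Delta_1=0$. Assumption 4 holds because $\mathbb E\|\omega_T\|^2\le\nu^2\sum_t\eta_t^2<\infty$.

Nothing is clipped in round 1, so $\alpha=1$ and $\omega_1=n_1$. At $T=1$, the left side of (2) divided by the right side is $d\beta(\beta-1)/4$. This equals $3/2$ for $d=1$, $\beta=3$, and it is unbounded in both $d$ and $\beta$.

### C. The Companion Theorems

*Non-smooth costs:* Take $d=K=C=1$, $M=2$, $F_1=|w|$, $F_2=2|w-1|$ and $\omega_0=\frac12$. The clipped direction $\frac12(\operatorname{sgn}w+\operatorname{sgn}(w-1))$ is odd about $\frac12$, and the noise is symmetric. Hence $\mathbb E\omega_T=\frac12$. Jensen's inequality gives $\mathbb EF(\omega_T)\ge F(\frac12)=F^*+\frac14$ for all $T$, while (3) tends to zero.

*Privacy:* The statement [1, Thm. 4] allows arbitrary $\varepsilon$ with $z=c/\varepsilon$ and $c^2>2\ln(1.25/\delta)$. Take $d=1$, full participation, one fresh upload, and two datasets with clipped gradients $C$ and $-C$. The upload lies below $\omega_0$ with probability at least $\frac12$ in the first case, and at most $e^{-\varepsilon^2/(8c^2)}$ in the second. For fixed $\delta<\frac12$ and $c$, this violates $(\varepsilon,\delta)$-DP once $\varepsilon$ is large, as in [14].

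## VII. Conclusion

The main convergence theorem of [1] needs a clipping term and a rescaled noise term. With these two corrections, it follows from one inequality for a single client and one induction. Our results do not address the detection of malicious clients or the adaptive replacement rule.

## Appendix

### A. Additional Notations

Fix a round $T$. Write $x=\omega_{T-1}$, $\eta=\eta_T$, $\theta=1/\alpha_T$ and
$$y=(1-\theta)x+\theta\sum_ip_iw_K^i .$$
Since $w_K^i=x-\eta\hat g_T^i$, the update (1) becomes
$$\omega_T=y+n_T-\eta e_T. \tag{4}$$

### B. Key Lemma

**Lemma 1:** *Let Assumptions 4 and 5 hold, and let $u$ be $\omega^*$ or one of $\omega_0,\dots,\omega_{T-1}$. Then*
$$\mathbb E\|y-u\|^2\le\mathbb E\|x-u\|^2-2\theta K\eta\,\mathbb E[F(x)-F(u)]+\theta K^2G^2\eta^2 .$$

### C. Proof of Lemma 1

Fix a client and omit its index on $w_k$ and $g_k$. Expanding the square, and using unbiasedness and convexity, gives
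$$\mathbb E\|w_{k+1}-u\|^2\le\mathbb E\|w_k-u\|^2-2\eta\,\mathbb E[F_i(w_k)-F_i(u)]+G^2\eta^2 .$$
The conditional mean $\bar g$ of $g_0$ is a subgradient at $x$, with $\|\bar g\|_{\mathbb E}\le G$. The triangle inequality gives $\|x-w_k\|_{\mathbb E}\le k\eta G$. Hence
$$\mathbb E[F_i(x)-F_i(w_k)]\le\mathbb E\langle\bar g,x-w_k\rangle\le k\eta G^2 .$$
Adding $2\eta$ times this inequality to the first one and summing over $k<K$, with $\sum_{k<K}(2k+1)=K^2$, yields
$$\mathbb E\|w_K-u\|^2\le\mathbb E\|x-u\|^2-2K\eta\,\mathbb E[F_i(x)-F_i(u)]+K^2G^2\eta^2 .$$
The point $y$ is a convex combination of $x$ and the $w_K^i$, so convexity of $\|\cdot-u\|^2$ completes the proof. ∎

### D. Proof of Theorem 1

Let $D_T=\|\omega_T-\omega^*\|_{\mathbb E}$ and $q=1-m\eta\in[0,1]$. We first show that
$$\mathbb E\|y-\omega^*\|^2\le qD_{T-1}^2+H\eta^2. \tag{5}$$
For $K\ge2$, this is Lemma 1 with $u=\omega^*$, because $2(F(x)-F^*)\ge\mu\|x-\omega^*\|^2$ and $\theta K\mu\ge m$.

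For $K=1$, put $h=\theta\eta\le1/L$. Then $y$ equals $x-h\nabla F(x)$ plus a conditionally centered error of mean square at most $Hh^2$. Assumption 1 gives $\|\nabla F(x)\|^2\le2L(F(x)-F^*)$. With Assumption 2, this yields
$$\|x-h\nabla F(x)-\omega^*\|^2\le(1-h\mu)\|x-\omega^*\|^2-2h(1-hL)(F(x)-F^*).$$
Since $hL\le1$ and $h\mu\ge m\eta$, (5) follows.

Put $A=H+\nu^2$. The noise is centered and independent of $y$, so (4), (5) and the triangle inequality give
$$D_T\le\sqrt{qD_{T-1}^2+A\eta^2}+\eta\|e_T\|_{\mathbb E}.$$

We prove $D_T\le\sqrt{v/(\gamma+T+1)}+R_T$ by induction. For $T=0$ it holds by the definition of $v$. Assume it for $T-1$, and set $\tau=\gamma+T$. The triangle inequality in $\mathbb R^2$ gives
$$D_T\le\sqrt{qv/\tau+A\eta^2}+\sqrt q\,R_{T-1}+\eta\|e_T\|_{\mathbb E}.$$
The last two terms total at most $R_T$, because $\sqrt q\le1-m\eta/2$. Since $\eta=\beta/\tau$ and $\beta^2A\le(\beta m-1)v$,
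$$\frac{qv}{\tau}+A\eta^2=\frac v\tau-\frac{\beta mv-\beta^2A}{\tau^2}\le\frac{(\tau-1)v}{\tau^2}\le\frac v{\tau+1}.$$
This completes the induction. Finally, Assumption 1 gives $\mathbb EF(\omega_T)-F^*\le\frac L2D_T^2$. ∎

### E. Proof of Theorem 2

Put $n=T+1$, $c=2K/\alpha$ and $A=K^2L'^2/\alpha+\nu^2$. Lemma 1 with $G=L'$, together with (4), gives
$$c\eta_t\,\mathbb E[F(\omega_{t-1})-F(u)]\le\mathbb E\|\omega_{t-1}-u\|^2-\mathbb E\|\omega_t-u\|^2+A/t. \tag{6}$$
Let $a_t=c\eta_t(\mathbb EF(\omega_{t-1})-F^*)\ge0$. Let $S_j$ be the mean of $a_j,\dots,a_n$, and let $Q_j=\sum_{t=j}^nA/t$.

Summing (6) over $1\le t\le n$ with $u=\omega^*$ gives $nS_1\le\Delta_1+Q_1$. Summing over $j\le t\le n$ with $u=\omega_{j-1}$, and using $\eta_t\le\eta_j$, gives $(n-j+1)(S_j-a_j)\le Q_j$. Therefore, for $j<n$,
$$S_{j+1}-S_j=\frac{S_j-a_j}{n-j}\le Q_j\Big(\frac1{n-j}-\frac1{n-j+1}\Big).$$
Add these inequalities and collect the coefficient of each $A/t$:
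$$a_n=S_n\le\frac{\Delta_1}n+\frac An+\sum_{t=1}^{n-1}\frac A{t(n-t)}\le\frac{\Delta_1+A(3+2\ln T)}n .$$
The last step uses $\frac1{t(n-t)}=\frac1n\big(\frac1t+\frac1{n-t}\big)$. Dividing by $c\eta_n=c/\sqrt n$ proves the theorem. ∎
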